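# The Privacy Price of Incoherence: Minimax Rates for Private Convex Learning with Non-Concave Tail Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex Lipschitz losses in $\mathbb R^d$, approximate differential privacy adds about $\sqrt d/N$ to the excess CVaR, where $N=\varepsilon n\tau$ is the effective private tail sample size. This guarantee is shown not to extend to any non-coherent rank weighting of the tail, even though the one-record sensitivity keeps the same order. For every non-concave Lipschitz weight profile, the privacy price is at least of order $\min\{d/N,N^{-1/3}\}+\sqrt d/N$, capped at a constant. When the tail weights are bounded away from zero, a new algorithm matches this bound, and the minimax excess risk is
$$
\widetilde\Theta\left(\min\left\{1,\ \frac{k^{1/4}}{\sqrt{n\tau}}+\frac{k+\sqrt d}{\varepsilon n\tau}\right\}\right),\qquad k=\min\{d,(\varepsilon n\tau)^{2/3}\}.
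$$
The privacy price therefore has three regimes. It is first linear in $d$, then independent of $d$, and finally equal to the CVaR price.

**Asymptotic notation.** Throughout, $n\ge2$, $\varepsilon,\tau\in(0,1]$, $0<\delta\le1/n$, and
$$m=n\tau,\qquad N=\varepsilon n\tau\ge1,\qquad \Lambda=\log(2n/\delta).$$
A tilde hides powers of $\Lambda$. Constants in lower bounds depend only on the profile $h$ defined below. Constants in Sections 4 and 5 depend only on its Lipschitz constant.

## 1 Introduction

CVaR gives equal weight to all losses in the worst $\tau$ fraction of a distribution. Other weights are often preferred. For example, robustness to outliers calls for discounting the very largest losses (Cont, Deguest and Scandolo, 2010).

A *profile* is a nondecreasing Lipschitz map $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. It defines the tail risk of a loss $X\in[0,1]$ by
$$
\rho(X)=\int_0^1h\big(\min\{1,\mathbb P(X>t)/\tau\}\big)\,dt .
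$$
CVaR is the case $h(u)=u$. The profile $(2u-1)_+$ discards the upper half of the tail, and its average with CVaR only discounts that half. The risk is coherent exactly when $h$ is concave (Acerbi, 2002).

Mansouri (2026) showed that the privacy price of convex CVaR learning is $\sqrt d/N$ up to logarithms. That paper attributes the price to the weight $1/(n\tau)$ of a single record, and suggests that other coherent risks with bounded weights behave similarly. Every profile has record weights $O(1/(n\tau))$. The question here is how far bounded weights alone can carry the result.

**Main message.** Concavity of $h$ is necessary for the rate $\sqrt d/N$. Without it, the privacy price for $N\ge d^{3/2}$ is $d/N$, which pure differential privacy already achieves. The extra cost, however, stops growing with the dimension. For non-concave profiles with slopes bounded away from zero, a privacy price of $\alpha$ is reached at
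$$
N=\widetilde\Theta\left(\frac{\sqrt d+\min\{d,\alpha^{-2}\}}{\alpha}\right).
$$

**Why the extra term is unavoidable.** A non-concave profile rewards a predictor for spreading out some of its losses. In dimension $k$, this reward can favor $e^{\Omega(k)}$ separated points by an amount of order $k^{-1/2}$. A fraction of the tail of up to that order can then pose an arbitrary selection problem among these points. Private selection needs $\Omega(k/\varepsilon)$ informative records, even when $\delta>0$.

### 1.1 Contributions

1. The lower bound is proved for every non-concave profile, with no logarithmic loss (Theorem 3.2).
2. A private algorithm with error $\widetilde O(N^{-1/3}+\sqrt d/N)$ is given for these non-convex objectives when the slopes of $h$ are bounded away from zero (Theorems 5.7 and 5.8). The guarantee is relative to the global minimum. No running-time claim is made.
3. For such non-concave profiles, the minimax rate is determined up to logarithms in every dimension (Theorem 6.1). The privacy term is the main contribution, and the statistical term is included to complete the rate.

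| Dimension | Privacy price, CVaR | Privacy price, non-concave $h$ with slopes bounded below |
|---|---|---|
| $d\le N^{2/3}$ | $\sqrt d/N$ | $d/N$ |
| $N^{2/3}\le d\le N^{4/3}$ | $\sqrt d/N$ | $N^{-1/3}$ |
| $N^{4/3}\le d\le N^2$ | $\sqrt d/N$ | $\sqrt d/N$ |

### 1.2 Related work

**Rank-weighted learning.** Khim et al. (2020), Lee, Park and Shin (2020), and Leqi et al. (2022) prove nonprivate uniform convergence bounds for rank-dependent risks. Xu et al. (2026) study private non-convex robust optimization, with stationarity as the criterion. For global minimization of the present objectives, the standard private bound is the $\widetilde O(d/N)$ of the exponential mechanism.

**Convex learning and lower bounds.** The $\sqrt d$ rate for private expected loss is due to Bassily, Smith and Thakurta (2014) and Bassily et al. (2019). Section 3 uses the codeword losses of Feldman (2016), the Beta-prior argument of Steinke and Ullman (2017), and Mansouri's tail embedding. The compression in Section 4 follows the core-set argument of Bădoiu and Clarkson (2003). Its use to reduce variance is related to the Bregman-divergence argument of Carmon, Livni and Yehudayoff (2023).

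**Private algorithms.** Secret relabeling of a sample was introduced for VC classes by Beimel, Nissim and Stemmer (2015). Denoising by projection is due to Nikolov, Talwar and Zhang (2013). Ghazi et al. (2024) combined it with the multilevel debiasing of Blanchet and Glynn (2015) to handle sparse gradients. Localization in phases appears in Feldman, Koren and Talwar (2020). The new ingredients in Section 5 are the distribution of the hidden labels and the projection onto a data-dependent CVaR envelope.

## 2 Preliminaries

### 2.1 Differential privacy

Two laws are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if changing one record leaves its output laws $(\varepsilon,\delta)$-close. Three standard facts are used.

- **(D1)** For $(\varepsilon,\delta)$-close laws and $0\le f\le B$, one has $\mathbb Ef\le e^\varepsilon\mathbb E'f+B\delta$.
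- **(D2)** For a score of sensitivity $s$ on $M$ candidates, the exponential mechanism is $\varepsilon$-DP and has expected suboptimality at most $2s(1+\log M)/\varepsilon$ (McSherry and Talwar, 2007).
- **(D3)** Release adaptively chosen vectors of Euclidean sensitivities $s_t$ with noise $\mathcal N(0,r_t^2I)$. If $\sum_ts_t^2/r_t^2\le2\varrho$, the transcripts are $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-close (Bun and Steinke, 2016).

### 2.2 Tail risks

Fix $0\le\sigma\le1\le\kappa$ such that all difference quotients of $h$ lie in $[\sigma,\kappa]$. Extend $h$ by $h(u)=u$ for $u>1$, and put
$$\Phi(X)=\int_0^1h\big(\mathbb P(X>t)/\tau\big)\,dt .$$
The versions under the empirical measure $P_n$ are $\widehat\rho$ and $\widehat\Phi$. Both have one-record sensitivity at most $\kappa/m$.

**Lemma 2.1 (Threshold lift).** For $X,Y\in[0,1]$,
$$\rho(X)=\min_{\eta\ge0}\{\eta+\Phi((X-\eta)_+)\},\tag{2.1}$$
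and the minimum is attained in $[0,1]$. If $X\le Y$, then
$$\frac\sigma\tau\,\mathbb E(Y-X)\le\Phi(Y)-\Phi(X)\le\frac\kappa\tau\,\mathbb E(Y-X).\tag{2.2}$$
If $X\le Y+s$ with $s\ge0$, then $\rho(X)\le\rho(Y)+s$.

*Proof.* Let $f(t)=h(\mathbb P(X>t)/\tau)$, a nonincreasing function. Then $\rho(X)=\int_0^\infty\min\{1,f\}$, while the expression minimized in (2.1) is $\eta+\int_\eta^\infty f$. The latter is never smaller, and the two agree at $\eta=\inf\{t\ge0:f(t)\le1\}$. Integrating the slope bounds gives (2.2). The last claim follows by shifting $\eta$ by $s$. ∎

### 2.3 Learning objective

An *instance* is a compact convex subset $W$ of the unit ball of $\mathbb R^d$, with a loss $\ell(w;z)\in[0,1]$ that is convex and $1$-Lipschitz in $w$. Record spaces are taken countable to avoid measurability questions. Write $\rho(w)=\rho(\ell(w;Z))$ for $Z\sim P$, and define
$$
\mathfrak R_h=\sup_{W,\ell}\ \inf_{\mathcal A\ (\varepsilon,\delta)\text{-DP}}\ \sup_P\ \Big(\mathbb E\,\rho(\mathcal A(S))-\min_W\rho\Big),\qquad S\sim P^n .
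$$

## 3 Selection embedding and minimax lower bounds

### 3.1 Embedding selection into a convex instance

**Lemma 3.1 (Selection embedding).** Let $h$ be non-concave. There are $\pi_0,c>0$ such that, for every integer $k\ge1$, there exist a $k$-dimensional instance, an integer $M\ge e^{k/8}$, and a map $j:W\to[M]$ with the following property.

For all $0<\pi\le\pi_0/\sqrt k$ and $0\le s<s'\le1$, there are distributions $P_\theta$, $\theta\in[0,1]^M$, such that:

1. With probability $\tau\pi$ a record is *informative*, meaning that it is a vector $X$ of independent Bernoulli$(\theta_j)$ bits. Otherwise its law does not depend on $\theta$.
2. If $\min_j\theta_j\le s$ and $\theta_{j(w)}\ge s'$, then $w$ has excess risk at least $c\pi(s'-s)$.

*Proof.* **The profile.** The function $h$ is not midpoint concave on $\{u:h(u)<1\}$, since otherwise continuity and monotonicity would make it concave on $[0,1]$. Hence there are $a_0<a_1$ with $h(a_1)<1$ such that
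$$G(x)=h(a_0)+h(a_1)-h(a_0+x)-h(a_1-x)$$
is positive at $x=(a_1-a_0)/2$. Let $p>0$ be the smallest maximizer of $G$ on $[0,(a_1-a_0)/2]$. Set
$$\Gamma=G(p)-\max_{0\le x\le15p/16}G(x)>0,\qquad \pi_0=\min\left\{\frac{\Gamma}{64\kappa},\frac{1-h(a_1)}{4\kappa}\right\}.$$
Observe that
$$\int_{a_1}^{1-\pi}[h(u+\pi s')-h(u+\pi s)]\,du=\int_{\pi s}^{\pi s'}[h(1-\pi+t)-h(a_1+t)]\,dt .$$
The last integrand is at least $(1-h(a_1))/2$. So some $u\in[a_1,1-\pi]$ satisfies
$$h(u+\pi s')-h(u+\pi s)\ge\tfrac12(1-h(a_1))\,\pi(s'-s).\tag{3.1}$$

**The domain.** The Gilbert–Varshamov bound gives $M\ge e^{k/8}$ vectors $w^1,\dots,w^M\in\{\pm k^{-1/2}\}^k$ with pairwise inner products at most $1/2$. Let $W$ be their convex hull. Represent $w\in W$ by the convex weights $(\alpha_j)$ of least Euclidean norm. Let $j(w)$ index a largest weight, and call that weight $1-r$. Then
$$\langle w^{j(w)},w\rangle\ge1-2r,\qquad \|w\|^2\le\tfrac12+\tfrac12\textstyle\sum_j\alpha_j^2\le1-r/2 .$$
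The numbers $y_i=1-\sqrt k|w_i|$ lie in $[0,2r]$. Their mean is at least $r/4$, because $2y_i\ge1-kw_i^2$. Consequently,
$$\text{at least }k/16\text{ coordinates satisfy }|w_i|\le(1-r/8)/\sqrt k.\tag{3.2}$$

**The distribution.** With probability $1-\tau$ the loss is zero. Otherwise it is drawn from the following table.

| Probability | Loss at $w$ |
|---|---|
| $a_0$ | $1$ |
| $2p$ | $\frac12+\frac14\xi w_i$, with $(i,\xi)$ uniform on $[k]\times\{\pm1\}$ |
| $a_1-a_0-2p$ | $1/2$ |
| $u-a_1$ | $1/4$ |
| $\pi$ | $\max_jX_j(\langle w^j,w\rangle-\frac34)_+$ |
| $1-u-\pi$ | $0$ |

All these losses are convex, $1$-Lipschitz and $[0,1]$-valued.

**Rounding to a codeword.** Write $j=j(w)$, and let $q(y)$ be the fraction of coordinates with $|w_i|>y$. Pair the levels $t=\frac12\pm\frac y4$ in the integral defining $\rho$. The levels above $1/4$ then contribute
$$C_0-\frac14\int_0^{1/\sqrt k}G(p\,q(y))\,dy,$$
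where $C_0$ does not depend on $w$. At every codeword, $q=1$ on this range. By (3.2), the contribution at $w$ exceeds that at a codeword by at least $\Gamma r/(32\sqrt k)$.

The levels below $1/4$ contribute exactly $\frac14h(u+\pi\theta_j)$ at $w^j$. At $w$, an informative loss is at least $X_j(\frac14-2r)_+$, so they contribute at least $\frac14h(u+\pi\theta_j)-2r\kappa\pi$. Since $2\kappa\pi\le\Gamma/(32\sqrt k)$,
$$\rho(w)\ge\rho(w^j)=C_1+\tfrac14h(u+\pi\theta_j),$$
with $C_1$ independent of $j$. Monotonicity of $h$ and (3.1) finish the proof. ∎

### 3.2 The lower bound

**Theorem 3.2 (Lower bound for every non-concave profile).** If $h$ is not concave and $k=\min\{d,N^{2/3}\}$, then
$$\mathfrak R_h\gtrsim\min\left\{1,\ \frac{k^{1/4}}{\sqrt m}+\frac{k+\sqrt d}{N}\right\}.$$

*Proof.* Round $k$ down to an integer. It suffices to treat the three terms separately. Below, $c$ is a sufficiently small constant, $\widehat w$ is the learner's output, and $\widehat\jmath=j(\widehat w)$. Sums over $i$ run over the informative records, whose expected number is $m\pi$. Note that $\delta\le1/n\le\varepsilon$.

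**The term $k/N$.** For $k<68$ this term is covered by the last part of the proof. Otherwise $\beta=\log_8M\ge k/17\ge4$. Apply Lemma 3.1 with $s=1/4$, $s'=1/2$ and $\pi=ck/N$. This is allowed because $k/N\le k^{-1/2}$.

Draw the $\theta_j$ independently from Beta$(\beta,1)$. Then
$$\mathbb P(\min_j\theta_j>1/4)=(1-4^{-\beta})^M\le e^{-16}.$$
Given $n'$ informative records, the posterior mean of $\theta_j$ is $(\beta+\sum_iX_{ij})/(\beta+1+n')$. Therefore
$$\mathbb E\sum_i(\theta_{\widehat\jmath}-X_{i\widehat\jmath})=\beta-(\beta+1)\mathbb E\theta_{\widehat\jmath}.$$
The $i$th summand would have mean zero if the learner received an independent copy of $X_i$ instead. By privacy, its mean is at most $2(e^\varepsilon-1+\delta)\le6\varepsilon$. The left side is thus at most $6N\pi\le\beta/16$.

It follows that $\mathbb E\theta_{\widehat\jmath}\ge3/4$, so $\theta_{\widehat\jmath}\ge1/2$ with probability at least $1/2$. Lemma 3.1 gives expected excess risk $\Omega(\pi)$.

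**The term $k^{1/4}/\sqrt m$.** Take $\pi=\pi_0/\sqrt k$, $s'=1/2$ and $s=1/2-c\sqrt{k/(m\pi)}$. Here $s\ge0$ because $k^{3/2}\le m$. Set one uniformly chosen coordinate of $\theta$ to $s$ and all others to $1/2$.

Relative to $\theta\equiv1/2$, the sample has KL divergence at most $4c^2k\le\frac1{10}\log M$. By Fano's inequality, or Pinsker's when $M\le3$, the chosen coordinate is missed with probability at least $1/4$. The excess risk is $\Omega(\pi(s'-s))=\Omega(k^{1/4}/\sqrt m)$.

**The term $\min\{1,\sqrt d/N\}$.** This is the usual fingerprinting argument. Fix $u\in(0,1)$ with $h'(u)>0$. Let $W$ be the unit ball, $\pi=c\min\{1,\sqrt d/N\}$, and $\theta$ uniform on $[-1,1]^d$.

With probability $\tau u$ the loss is $1$. With probability $\tau\pi$ it is $\frac12-\langle w,X\rangle/(2\sqrt d)$, where $X$ consists of independent signs with mean $\theta$. Otherwise it is $0$. Uniformly in $w$, $\theta$ and $d$,
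$$\rho(w)=h(u)+h'(u)\pi\left(\frac12-\frac{\langle w,\theta\rangle}{2\sqrt d}\right)+o(\pi).$$
The posterior mean of $\theta$ is $\sum_iX_i/(n'+2)$, so
$$2\,\mathbb E\langle\widehat w,\theta\rangle=\mathbb E\sum_i\langle\widehat w,X_i-\theta\rangle .$$
If the learner received an independent copy of $X_i$, the $i$th summand would have mean zero and variance at most $1$. Applying (D1) to its positive and negative parts bounds its actual mean by $2\varepsilon+4\sqrt d\,\delta$. Hence $\mathbb E\langle\widehat w,\theta\rangle\le\pi(N+2\sqrt d)\le\sqrt d/4$. Since $\mathbb E\|\theta\|\ge\sqrt d/2$, the excess risk is at least $h'(u)\pi/8-o(\pi)=\Omega(\pi)$. ∎

**Remark 3.3 (Clipping has the same effect).** Theorem 3.2 also holds for CVaR itself if the convex losses are clipped at $1/2$. In Lemma 3.1, take $h(u)=u$, $a_0=0$ and $a_1=2p=1/2$. The rounding step then holds with $G(x)=x$.

## 4 Compression and the low-dimensional upper bound

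Let $K\subseteq W$ be compact and convex, and contained in the ball $B(o,1)$. For an integer $1\le q\le n$, let $V_q$ consist of the projections of $o$ onto all nonempty sets
$$K_I=\{w\in K:\ell(w;z_i)\le t_i\ \text{ for }i\in I\},\qquad |I|\le q^2,\quad t_i\in\{0,1/q,\dots,1\}.$$

**Lemma 4.1 (One-sided compression).** For every $w\in K$ there is $w'\in V_q$ such that
$$\ell(w';z_i)\le\ell(w;z_i)+2/q\ \text{ for all }i,\qquad \Big\|w'-\frac{o+w}2\Big\|\le\frac{\|w-o\|}2 .$$

*Proof.* Let $t_i$ be $\ell(w;z_i)$ rounded up to the grid, so that $w\in K_I$ for every $I$. Start with $I=\emptyset$, and let $w'$ be the projection of $o$ onto $K_I$. While some $i$ has $\ell(w';z_i)>t_i+1/q$, add it to $I$.

Each addition moves $w'$ by more than $1/q$. By the projection inequality, it raises $\|w'-o\|^2$ by more than $q^{-2}$. There are therefore at most $q^2$ additions. At the end the first claim holds. The second is a restatement of $\langle o-w',w-w'\rangle\le0$. ∎

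A family $V\subseteq K$ has *complexity $k$* if its members are produced by at most $(2n)^{2k}$ fixed rules, each reading at most $k$ specified records. Thus $V_q$ has complexity $q^2$, and $K$ has a $1/n$-net of complexity $d$.

**Lemma 4.2 (Generalization).** Let $V$ have complexity $k\ge1$. With probability at least $1-1/n$, every $w\in V$ satisfies
$$\rho(w)-\min_K\rho\le2\big(\widehat\rho(w)-\min_K\widehat\rho\big)+\widetilde O\left(\frac{k^{1/4}}{\sqrt{\sigma m}}+\frac{k}{\sigma m}\right).$$
The last term may also be replaced by $\widetilde O(\sqrt{k/m})$, even when $\sigma=0$.

*Proof.* Assume $k\le n/16$, since otherwise the claims are trivial. For fixed $w,w'$, the sets
$$E=\{z:\ell(w;z)>t,\ \ell(w';z)\le t'\},\qquad t,t'\in\mathbb R,$$
have at most $(n+1)^2$ traces on $n$ points. The relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) therefore give the following for $y\ge\log(2n)$. With probability at least $1-e^{-y}$, all these sets satisfy
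$$|P(E)-P_n(E)|\lesssim\sqrt{\min\{P(E),P_n(E)\}\,y/n}+y/n.\tag{4.1}$$

The bound extends to all pairs from families of complexity at most $k'\le4k$, with $y=\widetilde O(k')$. To see this, condition on the at most $2k'$ defining records, apply (4.1) to the others, and take a union bound. Restoring the defining records changes $P_n$ by $O(k'/n)$.

Integrating (4.1) gives $|\rho-\widehat\rho|=\widetilde O(\sqrt{k/m})$ on $V$, because levels where both probabilities exceed $\tau$ contribute nothing. The same argument at a population minimizer gives $\min_K\widehat\rho\le\min_K\rho+\widetilde O(m^{-1/2})$. This proves the second claim.

For the first, let $w\in V$ have empirical excess $a$ and optimal empirical threshold $\eta$. Put $x=(\ell(w;\cdot)-\eta)_+$, and choose $J$ with $4^J\le k<4^{J+1}$. For $0\le j\le J$, take $w_j\in V_{2^j}$ from Lemma 4.1, and define
$$x_j=(\ell(w_j;\cdot)-\eta-2^{1-j})_+,\qquad x_{J+1}=x .$$
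Then $x_0\equiv0$, and $x_j\le x$ on the sample. By Lemma 2.1,
$$\frac\sigma\tau P_n(x-x_j)\le\widehat\Phi(x)-\widehat\Phi(x_j)\le a+2^{1-j}.$$
Thus $P_n|x_{j+1}-x_j|\lesssim\tau(a+2^{-j})/\sigma$.

Each difference $\mathbf 1\{x_{j+1}>t\}-\mathbf 1\{x_j>t\}$ is a difference of two indicators covered by (4.1), with $y=\widetilde O(4^j)$. Sum over $j$, integrate over $t$, and apply Cauchy–Schwarz:
$$\rho(w)-\widehat\rho(w)\le\frac\kappa\tau\int_0^1|(P-P_n)(x>t)|\,dt\le\sum_{j=0}^J\widetilde O\left(\sqrt{\frac{(a+2^{-j})4^j}{\sigma m}}+\frac{4^j}m\right).$$
By the AM–GM inequality, this is at most $a+\widetilde O(k^{1/4}/\sqrt{\sigma m}+k/(\sigma m))$. ∎

**Corollary 4.3 (Low-dimensional upper bound).** An $\varepsilon$-DP learner has excess risk
$$\widetilde O\left(\min\left\{\sqrt{\frac dm},\ \frac{d^{1/4}}{\sqrt{\sigma m}}+\frac d{\sigma m}\right\}+\frac dN\right).$$

*Proof.* Apply (D2) to $\widehat\rho$ on a $1/n$-net of $W$, and then apply Lemma 4.2. ∎

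## 5 Private learning in high dimension

Assume $\sigma>0$. Until Section 5.3, fix a dataset $S$ and a compact convex $K\subseteq W$, and write $\widehat\rho^{\,*}=\min_K\widehat\rho$.

The algorithm has two stages. The first assigns each record a secret upper bound on its loss, so that some near-optimal point meets all the bounds. This leaves a convex feasibility problem, which the second stage solves approximately.

### 5.1 Hidden labels

Choose $\eta\in\{0,1/n,\dots,1\}$ by (D2), with score $\eta+\min_{w\in K}\widehat\Phi((\ell(w;\cdot)-\eta)_+)$. From now on $\eta$ is public. Put $x_i(w)=(\ell(w;z_i)-\eta)_+$, and for $x\in[0,1]^n$ define
$$\beta=\frac N\kappa,\qquad\lambda=\frac{\sigma\varepsilon}{2\kappa},\qquad F(x)=\beta\,\widehat\Phi(x)-\lambda\sum_ix_i .$$
By (2.2), the slope of $F$ in each coordinate lies in $[\lambda,\varepsilon]$. For $b\in[0,\infty)^n$, let
$$U(b)=\max\{e^{-F(x(w))}:w\in K,\ x(w)\le b\},$$
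with value $0$ if no $w$ is feasible.

Draw the *labels* $b$ with density $U/\mathsf Z$ relative to $n$ independent exponential variables of rate $\lambda$. Here $\mathsf Z$ is the normalizing constant. Let $w^\circ$ be the lexicographically first maximizer in $U(b)$, and put $x^\circ=x(w^\circ)$. Neither $b$ nor $w^\circ$ is released.

**Lemma 5.1 (The labels admit a good point).** With probability at least $0.99$,
$$\eta+\widehat\Phi(x^\circ)\le\widehat\rho^{\,*}+\widetilde O(N^{-1/3}).$$

*Proof.* Let $\phi=\min_w\widehat\Phi(x(w))$. By (D2) and Markov's inequality, $\eta+\phi\le\widehat\rho^{\,*}+\widetilde O(1/N)$ with probability at least $0.995$. The exponential measure of $\{b\ge x\}$ is $e^{-\lambda\sum_ix_i}$, so $\mathsf Z\ge e^{-\beta\phi}$.

Take $q=\lceil N^{1/3}\rceil$ and $D=\log(200|V_q|)$. For a fixed $w'\in V_q$, put $x'=(x(w')-2/q)_+$. The event
$$b\ge x',\qquad F(x^\circ)+\lambda\textstyle\sum_ix_i'>\beta\phi+D$$
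has probability at most $e^{-\beta\phi-D}/\mathsf Z\le e^{-D}$. With probability at least $0.995$, it occurs for no $w'\in V_q$.

Lemma 4.1 supplies a $w'$ with $x'\le x^\circ\le b$. Since $F(x^\circ)-F(x')\ge\lambda\sum_i(x_i^\circ-x_i')$,
$$\beta\widehat\Phi(x^\circ)+\beta\widehat\Phi(x')\le2F(x^\circ)+2\lambda\textstyle\sum_ix_i'\le2\beta\phi+2D .$$
By (2.1), $\widehat\Phi(x')\ge\widehat\rho^{\,*}-\eta-2/q$. Therefore
$$\eta+\widehat\Phi(x^\circ)\le2(\eta+\phi)-\widehat\rho^{\,*}+2/q+2D/\beta,$$
and $D=\widetilde O(q^2)$. ∎

**Lemma 5.2 (One label given the others).** Conditionally on the other labels $b_{-i}$:

1. $\mathbb P(b_i\ge1)\ge1/e$, and the density of $b_i$ is at most $e\lambda$.
2. For every $y\le1$, $\ \mathbb E(y-x_i^\circ)_+\le(e/\lambda)\,\mathbb P(b_i\le y)$.

*Proof.* The conditional density is $\lambda e^{-\lambda t}f(t)$, where $f(t)$ is proportional to $U$ evaluated at $b_i=t$. The function $f$ is nondecreasing and is constant on $[1,\infty)$. Normalization gives $1\le f(1)\le e^\lambda$, which proves part 1.

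If $x_i^\circ\le t$, then $w^\circ$ stays feasible when $b_i$ is replaced by $t$. Hence $f(b_i)\le f(t)$, an event of probability at most $f(t)$. For $y\ge0$ this gives
$$\mathbb E(y-x_i^\circ)_+=\int_0^y\mathbb P(x_i^\circ\le t)\,dt\le\int_0^yf(t)\,dt\le\frac e\lambda\,\mathbb P(b_i\le y).$$
For $y<0$ both sides vanish. ∎

**Lemma 5.3 (Privacy of relabeling).** Let a mechanism $\mathcal M(S,b)$ depend on each $b_i$ only through $\min\{b_i,1\}$. Suppose that

- **(a)** changing one label gives $(1,\delta)$-close outputs, and
- **(b)** changing one record whose label is at least $1$ gives $(\varepsilon,\delta)$-close outputs.

Then, for fixed $\eta$, drawing $b$ and releasing $\mathcal M(S,b)$ is $(6\varepsilon,O(\delta))$-DP.

*Proof.* Let $S,S'$ differ in record $i$. Define $U^-$ and $\mathsf Z^-$ by setting $x_i\equiv0$. These are the same for both datasets, and $U^-$ does not depend on $b_i$.

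Always $U\le U^-$, and $U\ge e^{-\varepsilon}U^-$ when $b_i\ge1$. Hence $e^{-2\varepsilon}\mathsf Z^-\le\mathsf Z\le\mathsf Z^-$.

Fix an output event, and let $p_S$ be its probability. Let $p_S^-$ be its probability when $b_i=1$ and $b_{-i}$ is drawn using $U^-$. Splitting according to whether $b_i\ge1$, and using (a), gives
$$e^{-2\varepsilon}p_S^-\le p_S\le e^{2\varepsilon}\big[e^{-\lambda}p_S^-+(1-e^{-\lambda})(e\,p_S^-+\delta)\big]\le e^{3\varepsilon}p_S^-+e^2\delta .$$
The same bounds hold for $S'$. By (b), $p_S^-\le e^\varepsilon p_{S'}^-+\delta$. Chaining these inequalities proves the claim. ∎

### 5.2 Descent through the CVaR envelope

Fix a margin $\gamma\in(0,1)$, and set $L=e^3\log(e/\gamma)$ and $\Delta=2/(\gamma\lambda m)$. At a point $w$, let $g_i$ be a subgradient of $x_i$ of norm at most $1$, chosen from $(w,z_i)$ alone. Define the violated set and its weights by
$$I(w)=\{i:x_i(w)-b_i\ge\gamma\},\qquad\omega_i=\frac{\mathbf 1\{i\in I(w)\}}{x_i(w)-b_i},\qquad p_i=\frac{\omega_i}{\max\{L\lambda m,\sum_j\omega_j\}}.$$
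The descent direction is $v(w)=\sum_ip_ig_i$. Convexity gives $\langle g_i,w-w^\circ\rangle\ge x_i(w)-b_i$. Since also $\sum_j\omega_j\le|I(w)|/\gamma$,
$$\langle v(w),w-w^\circ\rangle\ge\min\left\{\frac{|I(w)|}{L\lambda m},\ \gamma\right\}.\tag{5.1}$$

The map $\omega\mapsto p$ is $2/(L\lambda m)$-Lipschitz in $\ell_1$, so one label changes $v(w)$ by at most $\Delta$. Noise at that scale in all $d$ coordinates would be too large. It is reduced by projecting onto the image of the CVaR envelope,
$$Q(w)=\Big\{\sum_ia_ig_i:\ 0\le a_i\le1/\lfloor m\rfloor,\ \sum_ia_i\le1\Big\}.$$
This set does not involve the labels. Let $\Pi$ denote Euclidean projection onto it. Its support function is
$$H(y)=\zeta(y)+\frac1{\lfloor m\rfloor}\sum_if_i(y),\qquad f_i(y)=(\langle g_i,y\rangle-\zeta(y))_+,\tag{5.2}$$
where $\zeta(y)$ is the $\lfloor m\rfloor$th largest of the numbers $\langle g_i,y\rangle_+$. The function $\zeta$ is $1$-Lipschitz.

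**Lemma 5.4 (The projection is stable).** For every $y$, changing one record changes $\Pi y$ by at most $8/m$.

*Proof.* By Moreau's identity, $y-\Pi y$ minimizes $H(\cdot)+\frac12\|\cdot-y\|^2$. Let $H^-$ and $\zeta^-$ be obtained by setting $g_i=0$. Then
$$H-H^-=(\langle g_i,\cdot\rangle-\zeta^-)_+/\lfloor m\rfloor,$$
which is $4/m$-Lipschitz. By strong convexity, the minimizers for $H$ and $H^-$ are within $4/m$ of each other. Apply this to both datasets. ∎

**The iteration.** Let $T=2^J\in[n,2n)$, and let $R_j=C\Lambda^{3/2}\sqrt{T2^{-j}}$ for a large constant $C$. At the current point $w_t$, the estimate of level $j\in\{0,\dots,J\}$ is
$$\widehat v_j=\Pi\big(v(w_t)+\Delta R_jG\big)+\frac{8R_j}{N}G',$$
with fresh standard Gaussian vectors $G,G'$. Put $\widehat v_{-1}=0$, and draw independent $\xi_j\sim\text{Bernoulli}(2^{-j})$. Starting from a fixed $w_1\in K$, update
$$\widetilde v_t=\sum_{j=0}^J2^j\xi_j(\widehat v_j-\widehat v_{j-1}),\qquad w_{t+1}=\operatorname{Proj}_K\Big(w_t-\frac{\widetilde v_t}{T\sqrt\mu}\Big),\qquad\mu=\Delta+\frac d{N^2}.$$
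Only the estimates that occur in the sum are computed.

The list $(w_1,\dots,w_T)$ satisfies conditions (a) and (b) of Lemma 5.3. Indeed, a Chernoff bound shows that, except with probability $\delta/2$, every level $j$ is computed $O(\Lambda T2^{-j})$ times. Condition on such coins, which are independent of the data. The sum of $R_j^{-2}$ over all computed estimates is then $O(1/(C^2\Lambda))$. Regard both noisy vectors in each estimate as released.

- Changing a label affects only $v(w_t)$. The ratio of sensitivity to noise is at most $1/R_j$.
- Changing a record with $b_i\ge1$ affects only $\Pi$. By Lemma 5.4, the ratio is at most $\varepsilon/R_j$.

Thus (D3) gives (a) and (b). The next two lemmas use (a) a second time, to decouple an iterate from a single label.

**Lemma 5.5 (The direction is close to the envelope).** For every $t$,
$$\mathbb E\|v(w_t)-\Pi v(w_t)\|^2\le3\Delta .$$

*Proof.* Write $v=v(w_t)$ and $y=v-\Pi v$. Then $\|y\|\le1$ and $H(y)=\langle\Pi v,y\rangle$. By (5.2) and $\sum_ip_i\le1$,
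$$\|y\|^2=\langle v,y\rangle-H(y)\le\sum_i\Big(p_i-\frac1m\Big)f_i(y).$$
Let $y^i$ be the vector $y$ recomputed at the same point with $b_i=1$. The map $\mathrm{Id}-\Pi$ is nonexpansive, so $\|y-y^i\|\le\Delta$. Each $f_i$ is $2$-Lipschitz, and hence
$$\|y\|^2\le2\Delta+\frac1m\sum_i\Big[\frac{\omega_i}{L\lambda}f_i(y^i)-f_i(y)\Big].\tag{5.3}$$

Condition on $b_{-i}$. Then $f_i(y^i)=\psi(w_t)$ for a function $\psi\in[0,1]$ that does not involve $b_i$. Let $\widetilde w$ have the law of $w_t$ when $b_i=1$. At any fixed point, the integral of $\omega_i$ over $b_i\in[0,1]$ is at most $\log(1/\gamma)$. Lemma 5.2(1), property (a) and (D1) therefore give
$$\mathbb E[\omega_i\psi(w_t)]\le e^2\lambda\log(1/\gamma)\,\mathbb E\psi(\widetilde w)+e\lambda\delta/\gamma .$$
Restricting to the event $b_i\ge1$ gives $\mathbb Ef_i(y)\ge\mathbb E\psi(\widetilde w)/e$. Each bracket in (5.3) thus has mean at most $\delta/\gamma$. Finally, $n\delta/(\gamma m)\le\Delta$. ∎

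**Lemma 5.6 (Few violations imply small losses).** For every $t$ and $A\ge0$,
$$\mathbb E\Big[\mathbf 1\{|I(w_t)|\le A\}\sum_i(x_i(w_t)-\gamma-x_i^\circ)_+\Big]\lesssim\frac{A+1}\lambda .$$

*Proof.* Condition on $b_{-i}$. The indicator $\chi_i(w)=\mathbf 1\{|I(w)\setminus\{i\}|\le A\}$ does not involve $b_i$. Let $\widetilde w$ be as in the previous proof, independent of $b_i$. Use (a), then Lemma 5.2(2), then (a) again:
$$
\begin{aligned}
\mathbb E\big[\chi_i(w_t)(x_i(w_t)-\gamma-x_i^\circ)_+\big]
&\le e\,\mathbb E\big[\chi_i(\widetilde w)(x_i(\widetilde w)-\gamma-x_i^\circ)_+\big]+\delta\\
&\le\frac{e^2}\lambda\,\mathbb E\big[\chi_i(\widetilde w)\mathbf 1\{i\in I(\widetilde w)\}\big]+\delta\\
&\le\frac{e^3}\lambda\,\mathbb E\big[\chi_i(w_t)\mathbf 1\{i\in I(w_t)\}\big]+\frac{9\delta}\lambda .
\end{aligned}
$$
Now sum over $i$. One has $\chi_i(w)\ge\mathbf 1\{|I(w)|\le A\}$, $\sum_i\chi_i(w)\mathbf 1\{i\in I(w)\}\le A+1$, and $n\delta\le1$. ∎

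**Theorem 5.7 (Private empirical minimization).** For every compact convex $K\subseteq W$, there is an $(\varepsilon,\delta)$-DP algorithm returning $\widehat w\in K$ such that, on every dataset,
$$\mathbb E\widehat\rho(\widehat w)-\min_K\widehat\rho=\widetilde O\big((\sigma N)^{-1/3}+\sqrt d/N\big).$$

*Proof.* Condition on the labels and on the past of round $t$, and write $v=v(w_t)$. Projections are firmly nonexpansive, so
$$\|\Pi(v+\Delta R_jG)-\Pi v\|^2\le\Delta R_j\,\langle\Pi(v+\Delta R_jG)-\Pi v,\,G\rangle\le2\Delta R_j\max_i|\langle g_i,G\rangle| .$$
The maximum has mean $O(\sqrt\Lambda)$, and $T2^{-j}\ge1$. Therefore
$$\mathbb E\|\widehat v_j-\Pi v\|^2=\widetilde O(\mu T2^{-j}).$$
The mean of $\widetilde v_t$ telescopes to $\mathbb E\widehat v_J$. It follows that
$$\|\mathbb E\widetilde v_t-\Pi v\|=\widetilde O(\sqrt\mu),\qquad\mathbb E\|\widetilde v_t\|^2\le(J+1)\sum_j2^j\,\mathbb E\|\widehat v_j-\widehat v_{j-1}\|^2=\widetilde O(\mu T),$$
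where the last step uses $\mu T\ge1$.

Telescoping $\|w_t-w^\circ\|^2$ gives
$$\frac1T\sum_t\langle\widetilde v_t,w_t-w^\circ\rangle\le2\sqrt\mu+\frac1{2T^2\sqrt\mu}\sum_t\|\widetilde v_t\|^2 .$$
Take expectations, and apply the bias bound, Lemma 5.5 and (5.1). For a uniformly random $t$,
$$\mathbb E\min\left\{\frac{|I(w_t)|}{L\lambda m},\gamma\right\}=\widetilde O(\sqrt\mu)=\widetilde O\left(\frac1{\sqrt{\gamma\sigma N}}+\frac{\sqrt d}N\right).$$
Choose $\gamma=\widetilde\Theta((\sigma N)^{-1/3}+\sqrt d/N)$ so that the right side is at most $\gamma/100$. If this requires $\gamma\ge1$, the theorem is trivial.

With probability at least $0.99$, one then has $|I(w_t)|\le\gamma L\lambda m$. Apply Lemma 5.6 with this value of $A$, together with Markov's inequality and Lemmas 2.1 and 5.1. With probability at least $0.9$,
$$\widehat\rho(w_t)\le\eta+\gamma+\widehat\Phi(x^\circ)+\frac\kappa m\sum_i(x_i(w_t)-\gamma-x_i^\circ)_+\le\widehat\rho^{\,*}+\widetilde O(\gamma).$$

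Repeat the whole procedure $\lceil\log n\rceil$ times, and select among all iterates by (D2) with score $\widehat\rho$. The expected excess is $\widetilde O(\gamma)$. By Lemma 5.3 and composition, the result is $(O(\varepsilon\log n),O(\delta\log n))$-DP. Rescaling $\varepsilon$ and $\delta$ costs only logarithmic factors. ∎

### 5.3 From empirical to population risk

An empirical minimizer may overfit in high dimension. However, Lemma 4.1 shows that it locates a ball of half the radius containing a point that generalizes.

**Theorem 5.8 (High-dimensional upper bound).** If $\sigma>0$, then
$$\mathfrak R_h=\widetilde O\big((\sigma N)^{-1/3}+\sqrt d/N\big).$$

*Proof.* Split the sample into $J=\lceil\log_2n\rceil$ blocks of size $\lfloor n/J\rfloor$. Assume $\sigma N\ge2J$, since otherwise the bound is trivial. Start with $K_0=W$ and $o_0=0$. In phase $j$, run Theorem 5.7 on $K_j$ with a new block to obtain $\widehat w_j$, and set
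$$o_{j+1}=\frac{o_j+\widehat w_j}2,\qquad K_{j+1}=K_j\cap B(o_{j+1},2^{-j-1}).$$
This set contains $\widehat w_j$, so it is nonempty. Output a point of $K_J$. Each record is used in one phase only, so the algorithm is $(\varepsilon,\delta)$-DP.

Condition on the earlier phases, and take $q=\lceil(\sigma N/(2J))^{1/3}\rceil$. Lemma 4.1, with center $o_j$, gives a point of $V_q\cap K_{j+1}$ whose empirical risk is at most $\widehat\rho(\widehat w_j)+2/q$. By Lemma 4.2,
$$\mathbb E\Big[\min_{K_{j+1}}\rho-\min_{K_j}\rho\Big]=\widetilde O\left((\sigma N)^{-1/3}+\frac{\sqrt d}N+\frac1q+\sqrt{\frac q{\sigma m}}+\frac{q^2}{\sigma m}\right).$$
Since $m\ge N$, the last three terms are $\widetilde O((\sigma N)^{-1/3})$. Sum over the phases. Finally, $\rho$ is $1$-Lipschitz and $K_J$ has diameter at most $2/n$. ∎

## 6 Complete rate and phase transitions

**Theorem 6.1 (Complete private minimax rate).** Let $h$ be a non-concave profile with $\sigma>0$, and let $k=\min\{d,(\varepsilon n\tau)^{2/3}\}$. With constants depending only on $h$,
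$$\mathfrak R_h=\widetilde\Theta\left(\min\left\{1,\ \frac{k^{1/4}}{\sqrt{n\tau}}+\frac{k+\sqrt d}{\varepsilon n\tau}\right\}\right).$$

*Proof.* The lower bound is Theorem 3.2. For $d\le N^{2/3}$, the upper bound is Corollary 4.3. For larger $d$ one has $k/N=N^{-1/3}$, and the upper bound is Theorem 5.8. ∎

**Corollary 6.2 (Arbitrary profiles).** For every profile, including trimmed ones,
$$\mathfrak R_h=\widetilde O\left(\min\left\{\sqrt{\frac dm}+\frac dN,\ N^{-1/4}+\frac{\sqrt d}N\right\}\right).$$

*Proof.* The first bound is in Corollary 4.3. For the second, apply Theorem 5.8 to the profile $(1-\sigma)h(u)+\sigma u$ with $\sigma=N^{-1/4}$. This changes every risk by at most $\sigma$. ∎

Hence, for every non-concave profile, the privacy term $d/N$ is sharp when $d\le N^{2/3}$. The whole rate is $\widetilde\Theta(\sqrt d/N)$ when $N^{3/2}\le d\le N^2$. In particular, nontrivial private learning still begins at $N\approx\sqrt d$, up to logarithms.

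## 7 Discussion

The convex CVaR rate has two ingredients with different origins. The sample size $\varepsilon n\tau$ comes from bounded record weights and persists for every profile. The factor $\sqrt d$ also requires concavity. For large $d$ it fails for each fixed perturbation $h(u)=(1-t)u+tu^2$ of CVaR, however small $t>0$ is.

Three questions remain open.

- When $\sigma=0$, the bounds on the privacy term do not match for $N^{2/3}<d<N^{3/2}$.
- The constants have not been optimized as $h$ approaches a concave profile.
- Drawing the labels requires non-convex optimization, so efficient learners may pay more.

## 8 Conclusion

The $\sqrt d/(\varepsilon n\tau)$ price of convex CVaR learning extends to no non-concave tail profile. When the tail weights are bounded away from zero, the additional price is, up to logarithms,
$$\min\left\{\frac d{\varepsilon n\tau},\ (\varepsilon n\tau)^{-1/3}\right\}.$$
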